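# Efficient Covariance Estimation in Stochastic Gradient Descent with Dependent Data: Exact Minimax Risk and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the limiting covariance of averaged stochastic gradient descent (SGD) can be recovered from the iterates alone when the data form a time series. For step sizes $\eta i^{-\alpha}$ and cumulative dependence $O(m^{-s})$ beyond lag $m$, we prove that the minimax rate is $n^{-(1-\alpha)/2}+n^{-s/(2s+1)}$. For $s>(1-\alpha)/(2\alpha)$ we determine the exact local asymptotic minimax risk and show that it equals the risk for independent data. An online, positive semidefinite estimator attains it without knowing the dependence or the curvature. Below this threshold the Hessian remains estimable at rate $n^{-(1-\alpha)/2}$, because the decay of the step size separates curvature from serial correlation. Only its efficiency constant changes, and we compute that constant too.

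## 1 INTRODUCTION

SGD estimates the minimizer $x^*\in\mathbb R^d$ of $F(x)=\mathbb Ef(x,\xi)$ from a data stream $\xi_1,\xi_2,\dots$ through

$$x_i=x_{i-1}-\eta_ig_i,\qquad g_i=g(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\alpha},\quad \alpha\in(1/2,1),\tag{1}$$

where $g=\nabla f$. Our analysis also allows vector fields $g$ that are not gradients. Let $A$ be the Jacobian of $\bar g(x)=\mathbb Eg(x,\xi_0)$ at $x^*$, which is the Hessian in the gradient case, and let $\epsilon_i=g(x^*,\xi_i)$. For stationary, weakly dependent data, the theorem of Polyak and Juditsky (1992) for the average iterate $\bar x_n$ takes the form

$$\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-\top},\qquad S=\sum_{m\in\mathbb Z}\Lambda_m,\quad\Lambda_m=\mathbb E\epsilon_m\epsilon_0^\top.\tag{2}$$

Confidence intervals require an estimate of $\Sigma$, preferably one computed online from the iterates, without Hessians. For independent data, Wei, Zhu, Lyu and Wu (2026) obtained the rate $n^{-(1-\alpha)/2}\sqrt{\log n}$ by removing the bias of batch means. Ni and Huo (2026) showed that $n^{-(1-\alpha)/2}$ is the minimax rate. For dependent data, the best Hessian-free rate we know of is $n^{-(1-\alpha)/4}$ up to logarithms, and it requires geometric mixing.

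Wei et al. treat the iterates as a time-inhomogeneous time series. When the data are also a time series, the trajectory has two sources of memory, and one can be mistaken for the other. How much information about $\Sigma$ does a trajectory hold, and how much of it does dependence destroy?

**Our contributions:** Let $s>0$ be the decay exponent of the cumulative dependence (Assumption 3), and put

$$T=\sum_{i\le n}\eta_i\asymp n^{1-\alpha},\qquad s^*=\frac{1-\alpha}{2\alpha}.$$

We prove the following minimax results.

| Target | $s>s^*$ | $s<s^*$ |
|---|---|---|
| Covariance $\Sigma$ | rate $T^{-1/2}$, with the exact constant of independent data | rate $n^{-s/(2s+1)}$ |
| Hessian $A$ | rate $T^{-1/2}$, with the exact constant of independent data | rate $T^{-1/2}$, with a larger exact constant |

To our knowledge, the exact constants are new even for independent data. One online estimator attains both entries of the first column, and it gives valid confidence intervals for every $s>0$. The bottom right entry depends on time-inhomogeneity: with a constant step size, the Hessian is not identifiable at all.

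We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm. For a finite sequence of vectors, $|y|_2=(\sum_k|y_k|^2)^{1/2}$. The notation $a\lesssim b$ means $a\le Cb$.

Section 2 reviews earlier work. Section 3 constructs the estimators, Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the supplement.

## 2 BACKGROUND AND RELATED WORK

Three families of estimators are relevant here.

The first is the plug-in estimator of Chen et al. (2020). It averages stochastic Hessians, so it cannot be computed from the trajectory.

The second measures the variability of the iterates. Batch means attain the rate $n^{-(1-\alpha)/4}$ (Chen et al., 2020; Zhu et al., 2023). Roy and Balasubramanian (2023) extended this rate, up to logarithms, to geometrically mixing Markov data, including state-dependent chains. Samsonov et al. (2025) obtained $n^{-1/8}$, up to logarithms, for Markovian linear recursions. The de-biased estimator of Wei et al. (2026) uses windows of order $i^\alpha\log i$, and they show that its bias does not vanish for windows of order $i^\alpha$.

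The third regresses gradients on iterates. Lai and Robbins (1981) studied such slope estimates for scalar recursions with steps of order $1/i$. Ni and Huo (2026) used regression to reach the rate $n^{-(1-\alpha)/2}$ for independent data and proved a matching two-point lower bound; see also Belomestny et al. (2026). Proposition 1 shows that one-step regression is inconsistent under serial correlation.

Each term of our minimax rate is separately known as a lower bound. The first is due to Ni and Huo, and the second is classical for spectral densities (Samarov, 1977). We add the attainability of their sum, the exact constants, and the results on the Hessian below the threshold.

We also borrow several ideas:

- Correcting a series before estimating its long-run variance is prewhitening (Andrews and Monahan, 1992).
- Changing a feedback law can identify a closed-loop system (Gustavsson et al., 1977; compare Rigobon, 2003).
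- The dependence measure is from Wu (2005), and our bounds for quadratic forms follow the method of Liu and Wu (2010).
- Our linearization adapts the subdivision argument behind the integral of Young (1936).

## 3 METHOD

### 3.1 Motivation: Serial Correlation Imitates Curvature

The gradients $g_i=(x_{i-1}-x_i)/\eta_i$ can be read from the trajectory, and $g_i\approx A(x_{i-1}-x^*)+\epsilon_i$. This looks like a regression, but the regressor is built from past errors.

**Proposition 1.** *Let $d=1$, $x_0=0$ and $g(x,\xi)=Ax+\xi$ with $A>0$, where the centered data satisfy Assumption 3 below. Then, in probability,*

$$\frac{\sum_{i\le n}g_ix_{i-1}}{\sum_{i\le n}x_{i-1}^2}\to A\,\frac{\Lambda_0}{S}.$$

For AR(1) noise with coefficient $0.9$, the slope is too small by a factor of 19. We therefore regress at the level of blocks. The blocks will be long enough to absorb the memory of the data, but shorter than the memory $1/\eta_i$ of the algorithm.

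### 3.2 Corrected Batch-Means Estimator

Partition time into blocks $I_k=(a_{k-1},a_k]$ of lengths $\ell_k$, with $a_0=0$. Only completed blocks are used, so we take $n=a_K$. Put $\bar x=n^{-1}\sum_{i\le n}x_{i-1}$ and

$$X_k=\sum_{i\in I_k}x_{i-1},\qquad G_k=\sum_{i\in I_k}g_i,\qquad y_k=x_{a_{k-1}}.$$

For a candidate Hessian $B$, define

$$Q_k(B)=G_k-B(X_k-\ell_k\bar x),\qquad \widehat S(B)=\frac1n\sum_kQ_k(B)Q_k(B)^\top,\qquad \widehat\Sigma(B)=B^{-1}\widehat S(B)B^{-\top}.\tag{3}$$

Thus $\widehat\Sigma(B)$ applies batch means to the Newton-corrected points $x_{i-1}-B^{-1}g_i$, and it is positive semidefinite. Our default choice is the *short blocks*

$$\ell_k=\big\lceil (a_{k-1}+2)^\alpha/\log(a_{k-1}+2)\big\rceil.\tag{4}$$

Using the iterate at the start of each block as an instrument, set

$$\widetilde A=\Big[\sum_kG_k(y_k-\bar x)^\top\Big]\Big[\sum_k(X_k-\ell_k\bar x)(y_k-\bar x)^\top\Big]^{-1},\qquad \widehat\Gamma=\frac1T\sum_k\ell_k(y_k-\bar x)(y_k-\bar x)^\top.\tag{5}$$

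Let $\mathcal H$ be a linear space known to contain $A$: the symmetric matrices for SGD, or all matrices for general stochastic approximation. For positive definite $S$ and $V$, let $\operatorname{Proj}_{S,V}$ be the orthogonal projection onto $\mathcal H$ in the norm

$$|H|_{S,V}^2=\operatorname{tr}(H^\top S^{-1}HV).$$

Our estimators are

$$\widehat A_n=\operatorname{Proj}_{\widehat S(\widetilde A),\widehat\Gamma}\widetilde A,\qquad \widehat\Sigma_n=\widehat\Sigma(\widehat A_n).\tag{6}$$

Any estimator that is undefined is set to the identity. This happens with probability tending to zero.

### 3.3 Practical Implementation

Every sum in (3) and (5) can be read from one Gram matrix.

**Algorithm 1.** Start with $\Omega=0$.

1. At each iteration, add $x_{i-1}$ to $X_k$ and $g_i$ to $G_k$.
2. At the end of block $k$, add to $\Omega$ the outer square of $(1,\ell_k,y_k,\ell_ky_k,X_k,G_k)\in\mathbb R^{4d+2}$, and open the next block.
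3. When an estimate is requested, evaluate (6) from $\Omega$.

The cost is $O(d)$ per iteration plus $O(d^2)$ per block, and the memory is $O(d^2)$. An output costs $O(d^3)$, since the symmetric projection amounts to a Lyapunov equation. The horizon need not be known.

### 3.4 De-biasing Through the Decay of the Step Size

Under strong dependence, neighboring blocks remain too correlated for (5) to be optimal. However, the autocovariances of the noise stay constant over the run, while the response of the algorithm changes with $\eta_i$. A contrast over time removes the former and retains the latter.

Fix a horizon $n$ and a burn-in fraction $\rho\in(0,1)$. Use $K=\lfloor n/\ell\rfloor$ *equal blocks* of length $\ell=\lceil n^\alpha/\log n\rceil$. Put $\mathcal K=\{k:\rho K<k\le K\}$, $h_k=\ell\eta_{k\ell}$, $p_n=\lceil\log^2n\rceil$, and

$$w_{kp}(B)=h_ke^{-ph_kB},\qquad c_{kp}(B)=w_{kp}(B)-\frac1{|\mathcal K|}\sum_{k'\in\mathcal K}w_{k'p}(B).$$

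With the pilot estimates $\widetilde A$ and $\widehat S=\widehat S(\widetilde A)$ from Section 3.2, consider the quadratic matrix function

$$\Psi(B)=\frac1\ell\sum_{k\in\mathcal K}\sum_{p=1}^{p_n}Q_k(B)Q_{k-p}(B)^\top c_{kp}(\widetilde A)^\top.\tag{7}$$

Because $\sum_kc_{kp}=0$, the noise autocovariance cancels at every lag. Let $A^\circ$ be a root of $\Psi$ nearest to $\widetilde A$, and define

$$\check A_n=\operatorname{Proj}_{\widehat S,\widehat J}A^\circ,\qquad \widehat J=\frac1T\sum_{k,p}c_{kp}(\widetilde A)\,\widehat S\,c_{kp}(\widetilde A)^\top.$$

This estimator makes one pass and stores $O(T\log n)$ block sums.

## 4 THEORETICAL GUARANTEE

### 4.1 Intuition Behind the Threshold

An iterate remembers about $n^\alpha$ observations, so the trajectory contains about $T$ nearly independent stretches. The dependence in the data beyond that range is $n^{-\alpha s}$. It matches the sampling error $T^{-1/2}$ precisely at $s=s^*$.

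For $d=1$ and $s>s^*$, the theorems below give

$$\sqrt T(\widehat A_n-A)\Rightarrow N(0,2A),\qquad \sqrt T(\widehat\Sigma_n/\Sigma-1)\Rightarrow N(0,8/A),$$

and these variances are optimal. For $s<s^*$, the optimal variance for the Hessian becomes $2A/\kappa_\alpha$, where

$$\kappa_\alpha=\lim_{n\to\infty}\frac1{2nT}\sum_{i,j\le n}\frac{(\eta_i-\eta_j)^2}{\eta_i+\eta_j}=1-\frac{4(1-\alpha)}{2-\alpha}\int_0^1\frac{dt}{1+t^\alpha}.$$

For example, $\kappa_{2/3}=3\pi/4-2\approx0.36$. The surviving fraction of the information is thus a measure of how much the step sizes vary.

With a constant step this fraction is zero. Indeed, for a stationary linear recursion, $g_i-B(x_{i-1}-x^*)$ is a stationary short-memory sequence for every $B$. Different Hessians then explain the same trajectory.

### 4.2 General Convergence Analysis

Fix $s>0$, $M\ge1$ and $q>14(d+1)/(2\alpha-1)$. Let $\mathbb B$ be the closed unit ball around $x^*$.

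**Assumption 1.** We have $A\in\mathcal H$ and $|A|\le M$. For $x\in\mathbb B$,

$$\langle\bar g(x),x-x^*\rangle\ge|x-x^*|^2/M,\qquad|\bar g(x)-A(x-x^*)|\le M|x-x^*|^2.$$

**Assumption 2.** Each $g(\cdot,\xi)$ is continuous and monotone; for SGD, this means that $f(\cdot,\xi)$ is convex and differentiable. Also $|g(x,\xi)|\le L(\xi)(1+|x-x^*|)$ with $\|L(\xi_0)\|_q\le M$, and $|x_0-x^*|\le M$.

**Assumption 3.** The data are $\xi_i=\Xi(e_i,e_{i-1},\dots)$ with i.i.d. $e_j$. Let $\xi_k'$ be $\xi_k$ with $e_0$ replaced by an independent copy, and put

$$\theta_k=\|g(x^*,\xi_k)-g(x^*,\xi_k')\|_q,\qquad \theta_k'=\sup_{x\ne y\in\mathbb B}\frac{\|g(x,\xi_k)-g(y,\xi_k)-g(x,\xi_k')+g(y,\xi_k')\|_q}{|x-y|}.$$

Then $\sum_{k\ge m}\theta_k\le M(m+1)^{-s}$ for all $m\ge0$, $\sum_k\theta_k'\le M$, and $S\succeq I_d/M$.

Let $\mathcal P_s$ be the class of these problems. For large enough $M$, it contains nondegenerate least squares with Gaussian linear processes whose coefficients are $O(k^{-1-s})$. Stationary, irreducible, aperiodic finite Markov chains with Lipschitz $g$ have geometrically decaying $\theta_k$ and $\theta'_k$.

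All $O_P$ and $o_P$ statements are uniform over $\mathcal P_s$. The weak limits in Theorems 1 and 2 hold along every sequence in $\mathcal P_s$ for which $(A,S)$ converges.

Define

$$\Gamma=\int_0^\infty e^{-tA}Se^{-tA^\top}dt,\qquad \mathcal D(H)=-A^{-1}H\Sigma-\Sigma H^\top A^{-\top}.$$

Let $Z_V$ be the Gaussian element of $\mathcal H$ with density proportional to $\exp(-|H|_{S,V}^2/2)$.

**Theorem 1.** *If $s>s^*$, then*

$$\sqrt T(\widehat A_n-A)\Rightarrow Z_\Gamma,\qquad\sqrt T(\widehat\Sigma_n-\Sigma)\Rightarrow\mathcal D(Z_\Gamma).$$

*If $s\le s^*$, both $\widehat A_n-A$ and $\widehat\Sigma_n-\Sigma$ are $O_P(n^{-\alpha s}\log n)$. For every $s>0$ and every fixed problem in $\mathcal P_s$,*

$$\sqrt n\,\widehat\Sigma_n^{-1/2}(\bar x-x^*)\Rightarrow N(0,I_d).$$

For the next result, put $\lambda(u)=(1-\alpha)u^{-\alpha}$ and $w(u,t)=\lambda(u)e^{-t\lambda(u)A}$. For $\rho\in[0,1)$, let $\bar w_\rho(t)$ be the average of $w(u,t)$ over $u\in(\rho,1)$, and set

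$$J_\rho=\int_\rho^1\!\!\int_0^\infty\big(w(u,t)-\bar w_\rho(t)\big)S\big(w(u,t)-\bar w_\rho(t)\big)^\top dt\,du.\tag{8}$$

Since $w$ is square integrable,

$$J_\rho\to J_0=\Gamma-\int_0^\infty\bar w_0(t)S\bar w_0(t)^\top dt\qquad(\rho\downarrow0).$$

Examining the integrands near $t=0$ shows that $J_\rho\succ0$ and $J_0\prec\Gamma$. For $d=1$, integration in $t$ gives $J_0=\kappa_\alpha\Gamma$.

**Theorem 2.** *For every $s>0$ and $\rho\in(0,1)$, we have $\sqrt T(\check A_n-A)\Rightarrow Z_{J_\rho}$.*

**Theorem 3.** *Let $s\le s^*$ and $\nu=1/(2s+1)$. Compute (3) with the long blocks $\ell_k=\lceil(a_{k-1}+1)^\nu\rceil$. Then*

$$\widehat\Sigma(\check A_n)-\Sigma=O_P\big(n^{-s/(2s+1)}\big).$$

*If $s<s^*$, the same holds for the fully online estimator $\widehat\Sigma(\widehat A_n)$, where $\widehat A_n$ still uses short blocks.*

### 4.3 Minimax Optimality

Fix $A\in\mathcal H$ with $A+A^\top\succ0$, fix $S\succ0$, and take $M$ sufficiently large in terms of $(A,S,q)$. Let $\varphi\ge0$ be a bounded, continuous, even loss with convex sublevel sets. For a target $\vartheta\in\{A,\Sigma\}$, consider

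$$\inf_{\widetilde\vartheta}\ \sup_{P\in\mathcal P_s:\ |A_P-A|+|S_P-S|\le r}\mathbb E_P\,\varphi\big(\sqrt T(\widetilde\vartheta-\vartheta_P)\big).$$

The infimum is over all functions of $(x_0,\dots,x_n)$, online or not. We write $\mathcal R(\vartheta)=v$ if the lower and upper limits of this quantity as $n\to\infty$ both tend to $v$ as $r\downarrow0$.

**Theorem 4.**

1. *If $s>s^*$, then $\mathcal R(\Sigma)=\mathbb E\varphi(\mathcal D(Z_\Gamma))$ and $\mathcal R(A)=\mathbb E\varphi(Z_\Gamma)$. The values are unchanged if the class is restricted to independent data.*
2. *If $s<s^*$, then $\mathcal R(A)=\mathbb E\varphi(Z_{J_0})$.*
3. *For every $s>0$, the minimax rate for $\Sigma$ over $\mathcal P_s$ is*
$$\varrho_n=n^{-(1-\alpha)/2}+n^{-s/(2s+1)}.$$
*That is, some estimator has error $O_P(\varrho_n)$, and for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\Sigma}\ \sup_{P\in\mathcal P_s}P\big(|\widetilde\Sigma-\Sigma_P|>c\varrho_n\big)>0.$$

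**Remark 1.** The metric in (6) matters even for independent data. Let $S=A=\operatorname{diag}(b_1,\dots,b_d)$. An off-diagonal entry of the symmetric $Z_\Gamma$ has variance $2b_jb_k/(b_j+b_k)$. Plain symmetrization of $\widetilde A$ gives $(b_j+b_k)/2$, which can be larger by about a quarter of the condition number.

**Remark 2.** Monotonicity is used only to prove that $x_i\to x^*$. For a fixed problem where almost sure convergence is already known, Theorems 1–3 hold without it. An example is on-policy linear temporal-difference learning on a finite chain.

## 5 DISCUSSION

Dependence in the data has no first-order cost for Hessian-free covariance estimation when $s>s^*$. Below $s^*$, the rate is the one that would apply if the noise and the Hessian were both observed.

The results are asymptotic and concern bounded losses. The terms neglected in Theorem 1 are shown to be smaller only by powers of $\log n$, and we report no experiments. The moment order $q$ is not optimized and exceeds the order 8 used by Wei et al. (2026). Theorem 3 requires knowledge of $s$, and at $s=s^*$ we determine rates but not constants. Long memory, and data whose law reacts to the iterates, are not covered.

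---

# Supplementary Materials

## A PROOF SKETCH AND CONVENTIONS

The estimators are translation invariant, so we take $x^*=0$. Define the linear recursion

$$U_i=(I_d-\eta_iA)U_{i-1}-\eta_i\epsilon_i,\qquad U_0=0,\qquad \Delta_i=x_i-U_i.$$

Section B approximates block sums of the noise by independent vectors. Section C shows that $\Delta_i$ is polynomially smaller than $i^{-1/2}$. Sections D and E reduce each estimator to a martingale, and Section F constructs least favorable Gaussian models.

The class $\mathcal P_s$ grows as $s$ decreases, and $s^*<1/2$. In Sections B–E we may therefore assume $s<\min\{1/2,2s^*\}$, which implies $\alpha(1+s)<1$.

We write $\mathcal G$ for a $d\times d$ matrix of independent standard normal entries. We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Chapter 3). A martingale array is asymptotically $N(0,V)$ if its conditional covariance tends in probability to a constant $V$ and the sum of the fourth moments of its increments tends to zero.

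## B TECHNICAL SUPPLEMENT

For a function $Y$ of independent variables $(e_j)$, let $Y^{(j)}$ be $Y$ with $e_j$ replaced by an independent copy. For $p\ge2$ and any index set $\mathcal J$,

$$\big\|Y-\mathbb E[Y\mid e_j,\,j\notin\mathcal J]\big\|_p^2\le C_p\sum_{j\in\mathcal J}\|Y-Y^{(j)}\|_p^2.\tag{9}$$

To see this, reveal the variables in $\mathcal J$ one at a time. Each martingale increment is a conditional expectation of $Y-Y^{(j)}$, and Burkholder's inequality applies.

For a centered sequence $y=(y_i)$, let $\mathcal N_p(y)$ be the $\ell^2$ operator norm of the matrix $d_{ij}=\|y_i-y_i^{(j)}\|_p$. The Schur test gives $\mathcal N_q(\epsilon)\le M$. Call a deterministic array of matrices $(c_{ij})$ a *filter* if the row and column sums of $(|c_{ij}|)$ are bounded and $\sum_{ij}|c_{ij}|^2\lesssim T$.

**Lemma 1.** *Parts (a) and (b) are stated for scalars and apply coordinatewise.*

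(a) *$\|\sum_ic_iy_i\|_p\lesssim\mathcal N_p(y)(\sum_ic_i^2)^{1/2}$.*

(b) *The standard deviation of $\sum_{ik}c_{ik}y_iy_k'$ is $\lesssim\mathcal N_4(y)\mathcal N_4(y')(\sum_{ik}c_{ik}^2)^{1/2}$.*

(c) *If $\mathcal N_4(y)\lesssim1$ and $u,u'$ are images of $y$ under filters, then the entries of $\sum_iu_iu_i'^\top$ have standard deviation $O(\sqrt T)$.*

(d) *Suppose in addition that the $y_i$ are i.i.d. with covariance tending to $S$, that $u_i$ involves only $y_j$ with $j<i$, and that $T^{-1}\sum_i\mathbb Eu_iu_i^\top\to V$. Then $T^{-1/2}\sum_iy_iu_i^\top\Rightarrow S^{1/2}\mathcal GV^{1/2}$.*

*Proof.* Part (a) follows from (9). In (b), replacing $e_j$ changes the form by

$$\sum_i(y_i-y_i^{(j)})\sum_kc_{ik}y_k'+\sum_k(y_k'-y_k'^{(j)})\sum_ic_{ik}y_i^{(j)}.$$

By Hölder's inequality and (a), the $L^2$ norm of this change is at most a constant times

$$\mathcal N_4(y')\sum_id_{ij}|c_{i\cdot}|_2+\mathcal N_4(y)\sum_kd'_{kj}|c_{\cdot k}|_2.$$

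Square, sum over $j$, and use (9) with $p=2$.

In (c), the coefficient array is a product of two filters. Its Frobenius norm is at most the operator norm of one times the Frobenius norm of the other, so (b) applies. In (d), the conditional covariance converges by (c), and $\sum_i\mathbb E|y_i|^4|u_i|^4\lesssim T=o(T^2)$ by (a). ∎

For an interval $I$, put $E_I=\sum_{i\in I}\epsilon_i$ and $D_I=\mathbb E[E_I\mid e_j,\,j\in I]$. For disjoint intervals, the $D_I$ are independent.

**Lemma 2.** *If $|I|=\ell$, then*

$$\|E_I\|_q\lesssim\ell^{1/2},\qquad\|E_I-D_I\|_4\lesssim\ell^{1/2-s},\qquad|\operatorname{Cov}D_I-\ell S|\lesssim\ell^{1-s}.$$

*Proof.* The first bound is Lemma 1(a). By (9),

$$\|E_I-D_I\|_4^2\lesssim\sum_{m\ge1}\Big(\sum_{k=m}^{m+\ell-1}\theta_k\Big)^2\lesssim\sum_{m\le\ell}m^{-2s}+\ell^{-s}\cdot\ell\sum_{k>\ell}\theta_k\lesssim\ell^{1-2s}.$$

Expanding in martingale increments gives $|\Lambda_m|\le\sum_j\theta_j\theta_{j+|m|}$, so $\sum_{|m|\ge p}|\Lambda_m|\lesssim p^{-s}$. Hence

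$$|\operatorname{Cov}E_I-\ell S|\le\sum_m\min(|m|,\ell)|\Lambda_m|\lesssim\ell^{1-s}.$$

Finally, $\operatorname{Cov}E_I-\operatorname{Cov}D_I=\operatorname{Cov}(E_I-D_I)$. ∎

Put $Y_t^i=\prod_{j=t+1}^i(I_d-\eta_jA)$, so that $U_i=-\sum_{t\le i}\eta_tY_t^i\epsilon_t$. Assumption 1 implies $v^\top Av\ge|v|^2/M$, and therefore

$$|Y_t^i|\le C\exp\Big(-c\sum_{t<j\le i}\eta_j\Big).$$

Comparison with integrals shows that $\sum_t\eta_t^2|Y_t^i|^2\lesssim\eta_i$ and that $(\eta_tY_t^i)_{t\le i\le n}$ is a filter. Moreover,

$$\sum_{j\ge0}\big|\eta_{i-j}Y_{i-j}^i-\eta_ie^{-j\eta_iA}\big|^2=o(\eta_i),\tag{10}$$

where the first matrix is read as zero for $j\ge i$. Indeed, for $j\le R/\eta_i$ each difference is $o(\eta_i)$. The terms with $R/\eta_i<j\le i/2$ contribute $O(e^{-cR}\eta_i)$, and the rest are smaller than any power of $i$. Now let $R\to\infty$.

**Lemma 3.** *We have:*

(a) *$\|U_i\|_q\lesssim\eta_i^{1/2}$ and $\|\sum_{i<n}U_i\|_2\lesssim n^{1/2}$.*

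(b) *$\|U_j-U_i\|_4=o(\eta_i^{1/2})$ if $0\le j-i=o(1/\eta_i)$.*

(c) *$T^{-1}\sum_{i<n}U_iU_i^\top=\Gamma+o_P(1)$.*

*Proof.* Part (a) is Lemma 1(a). For (b), the recursion gives

$$\|U_j-U_i\|_4\lesssim(j-i)\eta_i^{3/2}+(j-i)^{1/2}\eta_i.$$

For (c), equation (10) and Lemma 1(a) give

$$\eta_i^{-1}\mathbb EU_iU_i^\top=\sum_{m\in\mathbb Z}\eta_i\sum_{j\ge\max(0,-m)}e^{-j\eta_iA}\Lambda_me^{-(j+m)\eta_iA^\top}+o(1).$$

The inner sums are Riemann sums and the $\Lambda_m$ are uniformly summable, so this equals $\Gamma+o(1)$. Lemma 1(c) controls the fluctuation. ∎

## C LINEARIZATION UNDER DEPENDENCE

Put $\gamma=(2\alpha-1)/14$. Then $\alpha=1/2+7\gamma$, $\gamma<1/14$ and $\gamma q>d+1$.

**Lemma 4.** $\ \sup_{i\ge0}(i+1)^{1/2+\gamma}|\Delta_i|=O_P(1)$.

*Proof.* Write $g(x,\xi_t)=\bar g(x)+\epsilon_t+v_t(x)$ and $V_I=\sum_{t\in I}v_t$, so that $V_I(0)=0$. Lemma 1(a) and Assumption 3 give

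$$\|V_I(x)-V_I(y)\|_q\lesssim|I|^{1/2}|x-y|,\qquad x,y\in\mathbb B.$$

Let $[V_I]$ be the Hölder seminorm of exponent $1-\gamma$ on $\mathbb B$. Since $1-\gamma<1-d/q$, Kolmogorov's continuity theorem (Revuz and Yor, 1999, Theorem I.2.1) yields $\|[V_I]\|_q\lesssim|I|^{1/2}$. Define

$$Z=\sup_{I=(a,b],\ 0\le a<b}\frac{[V_I]+|E_I|}{|I|^{1/2}b^\gamma}+\sup_{i\ge1}\frac{L(\xi_i)+i^{\alpha/2}|U_i|}{i^\gamma}.$$

Then $\mathbb EZ^q\lesssim\sum_bb^{1-\gamma q}<\infty$. We work on the event $\{Z\le z\}$. The rest of the argument is deterministic, and all bounds depend only on $z$ and the constants of the class.

*Step 1: convergence.* Put $W_i=(1+|x_i|^2)^{1/2}$ and $p_i=x_i/W_i\in\mathbb B$. Assumption 2 gives

$$|x_i-x_{i-1}|\le\sqrt2\,zi^\gamma\eta_iW_{i-1}.$$

Hence each $W_i$ has a deterministic bound, and $|p_i-p_{i-1}|\le3zi^\gamma\eta_i$.

Since $x_{i-1}-p_{i-1}$ is a nonnegative multiple of $p_{i-1}$, monotonicity implies

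$$\langle g_i,p_{i-1}\rangle\ge\langle g(p_{i-1},\xi_i),p_{i-1}\rangle\ge|p_{i-1}|^2/M+\psi_i(p_{i-1}),\qquad\psi_i(p)=\langle\epsilon_i+v_i(p),p\rangle.$$

Let $\Pi_i=\prod_{t>i}(1+z^2t^{2\gamma}\eta_t^2)$, which decreases to 1. From $\sqrt{W^2+u}\le W+u/(2W)$ we obtain

$$\Pi_iW_i\le\Pi_{i-1}W_{i-1}-\Pi_i\eta_i\big\{|p_{i-1}|^2/M+\psi_i(p_{i-1})\big\}.$$

Sum this over a window $(a,b]$ with $b-a=\lceil a^{1/4}\rceil$. Within the window, $p_i$ moves by $O(a^{-1/4})$. Replacing $p_{i-1}$ by $p_a$ therefore changes each expression in braces by $O(a^{\gamma-(1-\gamma)/4})=o(1)$. By summation by parts, the weighted average of the $\psi_i(p_a)$ is $O(a^{\gamma-1/8})=o(1)$. Thus

$$\Pi_bW_b\le\Pi_aW_a-\big\{(1-W_a^{-2})/M-o(1)\big\}\sum_{a<i\le b}\Pi_i\eta_i.$$

Fix $\varepsilon>0$ and consider consecutive late windows. While $\Pi_aW_a$ exceeds $1+\varepsilon$, it decreases by at least a fixed multiple of the window's total step size. Otherwise it increases by at most $o(1)$. Since $\sum_i\eta_i=\infty$, we get $W_a\to1$ along the endpoints. Hence $x_i\to0$, uniformly on $\{Z\le z\}$.

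*Step 2: the state-dependent noise.* Take a window $[a,a+N]$ with $N=\lceil a^\alpha\rceil$ and $a$ large. With $i<j$ ranging over this window, put

$$R=\max_i|x_i|\le1,\qquad\Theta=\max_{i<j}\frac{|x_j-x_i|}{((j-i)/N)^{1/2}},\qquad\sigma=a^{3\gamma-\alpha/2}.$$

Use summation by parts and the inequality $u^{1-\gamma}\le a^\gamma(u+a^{-1})$. For $I$ in the window and $x,y\in\mathbb B$, they give

$$\Big|\sum_{t\in I}\eta_t\{v_t(x)-v_t(y)\}\Big|\le Ca^{2\gamma-\alpha/2}(|I|/N)^{1/2}\big(|x-y|+a^{-1}\big).\tag{11}$$

For $I=(i,j]$, let $\mathcal E(I)=\sum_{t\in I}\eta_t\{v_t(x_{t-1})-v_t(x_i)\}$. This vanishes when $|I|=1$. Bisecting $I$ into $I_1=(i,m]$ and $I_2=(m,j]$ gives

$$\mathcal E(I)=\mathcal E(I_1)+\mathcal E(I_2)+\sum_{t\in I_2}\eta_t\{v_t(x_m)-v_t(x_i)\}.$$

By (11) and $N\le a$, the last sum is at most $Ca^{2\gamma-\alpha/2}(\Theta+a^{-1/2})|I|/N$. Repeated bisection has $O(\log a)$ levels, and each level contributes at most this amount. Add (11) with $x=x_i$ and $y=0$. For large $a$, we obtain

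$$\Big|\sum_{t\in I}\eta_tv_t(x_{t-1})\Big|\le\sigma(R+\Theta+\sigma)(|I|/N)^{1/2}.\tag{12}$$

We also have

$$\Big|\sum_{t\in I}\eta_t\epsilon_t\Big|\le\sigma(|I|/N)^{1/2},\qquad\Big|\sum_{t\in I}\eta_t\bar g(x_{t-1})\Big|\le CR|I|/N.$$

The recursion (1) now yields $\Theta\le CR+\sigma+\sigma(R+\Theta+\sigma)$. Since $\sigma\to0$, it follows that $\Theta\le C(R+\sigma)$. The left side of (12) is therefore at most $C(R+\sigma)^2$.

*Step 3: contraction.* For $j$ in the window,

$$\Delta_j=Y_a^j\Delta_a-\sum_{a<t\le j}Y_t^j\eta_t\big\{v_t(x_{t-1})+\bar g(x_{t-1})-Ax_{t-1}\big\}.$$

The map $t\mapsto Y_t^j$ has bounded total variation on the window. Let $\mu=\max_j|\Delta_j|$ there. Since $|U_j|\le\sigma$, we have $R\le\mu+\sigma$. Step 2, summation by parts and Assumption 1 give

$$|\Delta_j-Y_a^j\Delta_a|\le C(\mu^2+\sigma^2).$$

For large $a$, we have $|Y_a^j|\le1$ and $|Y_a^{a+N}|\le1-2c$ for some $c>0$. Step 1 shows that $\mu\to0$. Consequently,

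$$\mu\le2|\Delta_a|+C\sigma^2,\qquad|\Delta_{a+N}|\le(1-c)|\Delta_a|+C\sigma^2.$$

Here $\sigma^2=a^{-1/2-\gamma}$, and its ratio between consecutive windows tends to 1. Iterating proves the bound for large $i$. Step 1 bounds the finitely many remaining terms. ∎

## D PROOFS OF THEOREMS 1 AND 3 AND PROPOSITION 1

By Lemma 4, we may bound remainder terms on an event where $|\Delta_i|\le C(i+1)^{-1/2-\gamma}$ for all $i$. Lemma 3 then gives $\bar x=O_P(n^{-1/2})$. Write $E_k=E_{I_k}$ and $D_k=D_{I_k}$.

The two recursions imply

$$g_i=Ax_{i-1}+\epsilon_i+(\Delta_{i-1}-\Delta_i)/\eta_i-A\Delta_{i-1}.$$

Summation by parts gives, for every block with $a_k\asymp a_{k-1}+1$,

$$Q_k(A)=E_k+r_k+\ell_kA\bar x,\qquad|r_k|\lesssim(a_k^\alpha+\ell_k)a_k^{-1/2-\gamma}.\tag{13}$$

### D.1 Batch Means at the True Hessian

For short or long blocks, put $\ell^*=\max_k\ell_k$ and $\varepsilon_n=(\ell^*/n)^{1/2}+(\ell^*)^{-s}$. In both cases $K\lesssim n/\ell^*$. Lemma 2 and concavity give

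$$n^{-1}\mathbb E|E-D|_2^2\lesssim n^{-1}\sum_k\ell_k^{1-2s}\lesssim(\ell^*)^{-2s}.$$

By (13), $|r|_2^2\lesssim n^{\alpha-2\gamma}\log n$ for short blocks and $|r|_2^2\lesssim n^\nu$ for long blocks. Both bounds are $O(\ell^*)$. Also $\sum_k\ell_k^2|\bar x|^2=O_P(\ell^*)$.

The $D_k$ are independent. By Lemma 2, $n^{-1}\sum_kD_kD_k^\top$ has bias $O((\ell^*)^{-s})$ and variance $O(\ell^*/n)$. Altogether,

$$n^{-1/2}|Q(A)-D|_2=O_P(\varepsilon_n),\qquad\frac1n\sum_kD_kD_k^\top=S+O_P(\varepsilon_n).\tag{14}$$

### D.2 Proof of Theorem 1

For short blocks, Lemma 3(b) and $\sum_i|\Delta_i|^2=O_P(1)$ give

$$\sum_k\sum_{i\in I_k}|y_k-x_{i-1}|^2=o_P(T).\tag{15}$$

By Lemma 3(c) and Cauchy–Schwarz, $\widehat\Gamma=\Gamma+o_P(1)$. Likewise, the matrix inverted in (5) is $T(\Gamma+o_P(1))$.

Put $u_k=U_{a_{k-1}}$. The numerator of $\widetilde A-A$ is

$$\begin{aligned}\sum_kQ_k(A)(y_k-\bar x)^\top={}&\sum_kD_ku_k^\top+\sum_k(E_k-D_k)u_k^\top+\sum_k\big\{E_k(y_k-u_k)^\top+r_ky_k^\top\big\}\\&-\sum_k(E_k+r_k)\bar x^\top+A\bar x\sum_k\ell_k(y_k-\bar x)^\top.\end{aligned}$$

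The second term has expected norm at most

$$C\sum_k\ell_k^{1/2-s}a_k^{-\alpha/2}\lesssim\log n\sum_{i\le n}i^{-\alpha(1+s)}\lesssim Tn^{-\alpha s}\log n.$$

The third is of order

$$\sum_ka_k^{\alpha/2-1/2-\gamma}\lesssim\log n\sum_{i\le n}i^{-\alpha/2-1/2-\gamma}=o(\sqrt T).$$

The fourth is $O_P(1)$, because $\sum_kE_k=O_P(\sqrt n)$ and $\sum_k|r_k|=o_P(\sqrt n)$. The fifth is $o_P(\sqrt T)$, because (15) gives $\sum_k\ell_k(y_k-\bar x)=o_P(\sqrt{nT})$.

The first term is a martingale, since $D_k$ is independent of the innovations up to time $a_{k-1}$. We have $\operatorname{Cov}D_k=\ell_k(S+o(1))$ and $T^{-1}\sum_k\ell_ku_ku_k^\top=\Gamma+o_P(1)$. The sum of fourth moments is $O(\sum_k\ell_k^2a_k^{-2\alpha})=O(T)$. Hence

$$T^{-1/2}\sum_kD_ku_k^\top\Rightarrow S^{1/2}\mathcal G\Gamma^{1/2}.$$

It follows that

$$\widetilde A-A=O_P\big(T^{-1/2}+n^{-\alpha s}\log n\big),\tag{16}$$

and that $\sqrt T(\widetilde A-A)\Rightarrow S^{1/2}\mathcal G\Gamma^{-1/2}$ when $s>s^*$.

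Next,

$$\frac1n\sum_k|X_k-\ell_k\bar x|^2\le\frac{\ell^*}n\sum_{i\le n}|x_{i-1}-\bar x|^2=O_P(1/\log n).$$

Together with (14) and Cauchy–Schwarz, this shows that every consistent estimator $B$ satisfies

$$\widehat S(B)=S+O_P(\varepsilon_n)+o_P(1)|B-A|.\tag{17}$$

The estimated metric in (6) is therefore consistent. Since $A\in\mathcal H$, the error $\widehat A_n-A$ is the projection of $\widetilde A-A$. The matrix $S^{1/2}\mathcal G\Gamma^{-1/2}$ is standard Gaussian for $|\cdot|_{S,\Gamma}$, so its projection is $Z_\Gamma$.

If $s>s^*$, then $\varepsilon_n=o(T^{-1/2})$, and (17) gives $\widehat S(\widehat A_n)=S+o_P(T^{-1/2})$. The delta method gives the limit $\mathcal D(Z_\Gamma)$. If $s\le s^*$, the stated rates follow from (16) and (17).

Finally, summation by parts gives $\sum_{i\le n}g_i=O_P(n^{\alpha/2})$. Summing (13) then yields

$$\sqrt n\,\bar x=-A^{-1}n^{-1/2}\sum_{i\le n}\epsilon_i+o_P(1).$$

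Summability of the $\theta_k$ implies $n^{-1/2}\sum_i\epsilon_i\Rightarrow N(0,S)$ (Wu, 2005). This proves the last assertion. ∎

### D.3 Proof of Theorem 3

For long blocks, $\nu\ge\alpha$ and $\varepsilon_n\asymp n^{-s\nu}$. We have

$$B^{-1}Q_k(B)=A^{-1}Q_k(A)+(B^{-1}-A^{-1})G_k.$$

By summation by parts, $G_k$ is a combination of $x_{a_{k-1}},\dots,x_{a_k}$ with total absolute weight $2/\eta_{a_k}$. Lemmas 3 and 4 therefore give

$$n^{-1}|G|_2^2=O_P\Big(n^{-1}\sum_ka_k^\alpha\Big)=O_P(n^{\alpha-\nu}).$$

By (14), any consistent $B$ satisfies

$$\widehat\Sigma(B)-\Sigma=O_P(n^{-s\nu})+O_P\big(n^{(\alpha-\nu)/2}\big)|B-A|.$$

For $B=\check A_n$, apply Theorem 2 and $T^{-1/2}\lesssim n^{-s\nu}$. For $B=\widehat A_n$ and $s<s^*$, the last term is

$$O_P\big(n^{-s\nu-(\nu-\alpha)(1/2-s)}\log n\big)=o_P(n^{-s\nu}).\qquad∎$$

### D.4 Proof of Proposition 1

Here $x_i=U_i$, and

$$2g_ix_{i-1}=(x_{i-1}^2-x_i^2)/\eta_i+\eta_ig_i^2.$$

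By summation by parts and Lemma 3(a), the first terms sum to $O_P(\log n)$. The ergodic theorem and $\|x_i\|_2\to0$ give $T^{-1}\sum_i\eta_ig_i^2\to\Lambda_0$. Lemma 3(c) gives $T^{-1}\sum_ix_{i-1}^2\to S/(2A)$. ∎

## E PROOF OF THEOREM 2

Use equal blocks and put $h=\ell\eta_n\asymp1/\log n$, so that $Kh\asymp T$. The norms $|\cdot|_2$ below run over $\rho K-p_n<k\le K$, where $h_k\asymp h$. Define

$$\bar E_k=\frac{E_k}{\sqrt\ell},\quad\zeta_k=\frac{D_k}{\sqrt\ell},\quad R_k=\bar E_k-\zeta_k,\quad\bar Q_k=\frac{Q_k(A)}{\sqrt\ell},\quad\bar X_k=\frac{X_k-\ell\bar x}{\sqrt\ell}.$$

The $\zeta_k$ are i.i.d. with covariance $S+o(1)$. For an array $c=(c_{kp})$, write

$$\mathcal L(y,y')=\sum_{k\in\mathcal K}y_k\Big(\sum_{p\le p_n}c_{kp}y'_{k-p}\Big)^\top.$$

With $c=c(\widetilde A)$, equation (7) becomes

$$\Psi(A+H)=\mathcal L(\bar Q,\bar Q)-H\mathcal L(\bar X,\bar Q)-\mathcal L(\bar Q,H\bar X)+H\mathcal L(\bar X,H\bar X).\tag{18}$$

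Call a deterministic array *admissible* if $\sum_{k\in\mathcal K}c_{kp}=0$ for each $p$ and $|c_{kp}|\le Che^{-ph/C}$. Such an array defines a filter, and $|\mathcal L(y,y')|\lesssim|y|_2|y'|_2$. For $B$ in a fixed neighborhood of $A$, the array $c(B)$ and each of its partial derivatives in $B$ are admissible.

*Step 1: the constant term.* We claim that every admissible array satisfies

$$\mathcal L(\bar Q,\bar Q)=\mathcal L(\zeta,\zeta)+o_P(\sqrt T)=O_P(\sqrt T).\tag{19}$$

Apply Lemma 1 with whole blocks of innovations as the independent variables. Clearly $\mathcal N_4(\zeta)\lesssim1$. Replacing block $k-p$ changes $R_k$ in $L^4$ by $O(\ell^{-s})$ when $p\in\{0,1\}$, by Lemma 2. When $p\ge2$, equation (9) bounds the change by

$$C\sum_{(p-1)\ell<m<(p+1)\ell}\theta_m.$$

Summing over $p$ gives $\mathcal N_4(R)\lesssim\ell^{-s}$.

Both $\bar E$ and $\zeta$ are stationary, so the zero-sum property gives

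$$\mathbb E\mathcal L(\bar E,\bar E)=\mathbb E\mathcal L(\zeta,\zeta)=0.$$

Their difference is $\mathcal L(R,\bar E)+\mathcal L(\zeta,R)$. It is centered, and Lemma 1(b) bounds its standard deviation by $C\ell^{-s}\sqrt T$.

By (13), $\bar Q_k=\bar E_k+r_k/\sqrt\ell+b$, where $b=\sqrt\ell A\bar x=O_P(K^{-1/2})$ and $|r/\sqrt\ell|_2=O_P(n^{-\gamma}\log n)$. Since $|\bar Q|_2=O_P(\sqrt K)$, the terms containing $r$ are $o_P(\sqrt T)$.

Each cross term between $b$ and $\bar E$ is a product of $b$ with a linear form in $\bar E$ whose coefficients are bounded. These terms are $O_P(1)$ by Lemma 1(a). Finally, $\mathcal L(b,b)=0$. This proves (19).

*Step 2: the estimated weights.* By (16), $\widetilde A-A=O_P(n^{-c})$ for some $c>0$. Expand $c(\widetilde A)$ around $A$ to a fixed order $m$ with $cm>1$.

In $\mathcal L(\bar Q,\bar Q)$, each derivative term is $o_P(\sqrt T)$ by (19), and the remainder is $O_P(n^{-cm}K)=o_P(1)$. In the other coefficients of (18), replacing $c(\widetilde A)$ by $c(A)$ costs $O_P(n^{-c}K)=o_P(T)$. From now on we take $c=c(A)$ and $w_{kp}=w_{kp}(A)$.

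*Step 3: the remaining coefficients.* Put

$$\chi_k=\sum_{p\le p_n}w_{kp}\zeta_{k-p},\qquad v_k=\sum_{p\le p_n}c_{kp}\zeta_{k-p}.$$

By Lemma 3(b), $\ell^{-1/2}\sum_{i\in I_k}U_{i-1}$ differs from $\sqrt\ell\,U_{(k-1)\ell}$ by $o(\sqrt h)$ in $L^2$. Apply (10), freeze the exponential weights on each block, and truncate after $p_n$ blocks. Because $h\to0$ and $p_nh\to\infty$, Lemma 1(a) bounds the resulting error by $o(\sqrt h)$. Replacing $\bar E$ by $\zeta$ costs $O(\ell^{-s})$.

Lemma 4 and $\bar x=O_P(n^{-1/2})$ now give the first of the bounds

$$|\bar X+\chi|_2=o_P(\sqrt T),\qquad|\bar Q-\zeta|_2=o_P(\sqrt T).$$

The second follows from the estimates in Step 1.

Every image of $\zeta$ under a filter has $|\cdot|_2$ norm $O_P(\sqrt T)$. This applies to $\chi$, to $v$, and to the transposed filters obtained by collecting the terms of $\mathcal L(\zeta,\cdot)$ by their second index. Cauchy–Schwarz therefore gives, uniformly in $|H|\le1$,

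$$\mathcal L(\bar X,\bar Q)=-\sum_{k\in\mathcal K}\chi_kv_k^\top+o_P(T),\qquad\mathcal L(\bar Q,H\bar X)=-\mathcal L(\zeta,H\chi)+o_P(T),$$

and $\mathcal L(\bar X,H\bar X)=O_P(T)$. The form $\mathcal L(\zeta,H\chi)$ is a martingale of size $O_P(\sqrt T)$.

Using the zero-sum property again,

$$\mathbb E\sum_{k\in\mathcal K}\chi_kv_k^\top=\sum_{k,p}c_{kp}\operatorname{Cov}(\zeta_1)c_{kp}^\top=\mathbb E\sum_{k\in\mathcal K}v_kv_k^\top.$$

Since $h_k\sim(T/K)\lambda(k/K)$, Riemann summation shows that this equals $T(J_\rho+o(1))$. The same calculation gives $\widehat J=J_\rho+o_P(1)$. By Lemma 1(c) and (d),

$$T^{-1}\sum_{k\in\mathcal K}\chi_kv_k^\top=J_\rho+o_P(1),\qquad T^{-1/2}\mathcal L(\zeta,\zeta)\Rightarrow S^{1/2}\mathcal GJ_\rho^{1/2}.$$

*Step 4: the root.* The polynomial $T^{-1}\Psi(A+H)$ has constant term $O_P(T^{-1/2})$. Its linear part tends to $H\mapsto HJ_\rho$, and its quadratic coefficients are $O_P(1)$.

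With probability arbitrarily close to one, the map $H\mapsto H-T^{-1}\Psi(A+H)J_\rho^{-1}$ is thus a contraction of a ball of fixed small radius. Its fixed point is the only root in that ball, and it satisfies

$$\sqrt TH=-T^{-1/2}\mathcal L(\zeta,\zeta)J_\rho^{-1}+o_P(1)\Rightarrow S^{1/2}\mathcal GJ_\rho^{-1/2}.$$

Since $\widetilde A$ is consistent, this root gives $A^\circ$. Projection onto $\mathcal H$ yields $Z_{J_\rho}$. ∎

## F PROOF OF THEOREM 4

Theorems 1 and 2 hold along convergent sequences, and their limit laws are continuous in $(A,S)$. A subsequence argument gives the upper bounds in parts 1 and 2, with $\rho\downarrow0$ in part 2. Theorems 1 and 3 give the upper bound in part 3. It remains to prove the lower bounds.

### F.1 Gaussian Submodels

Take $x_0=0$ and $g(x,\xi)=Bx+\xi$, where $B\in\mathcal H$ is near $A$. For symmetric $B$, this is SGD on the convex loss $x^\top Bx/2+\xi^\top x$. Let

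$$\xi_i=e_i+\sum_{k\ge1}\psi_ke_{i-k},\qquad e_i\sim N(0,S),\qquad\|\psi\|_*=\sum_k(1+k)^s|\psi_k|.$$

We use two facts about these models.

First, $\theta_k\le2\|e_0\|_q|\psi_k|$ for $k\ge1$, and $\theta'_k=0$. If $\|\psi\|_*\le1$ and $\sum_k|\psi_k|\to0$, the problem therefore eventually belongs to $\mathcal P_s$, and its long-run covariance tends to $S$.

Second, compare the law of $m$ consecutive $\xi_i$ with $N(0,S)^{\otimes m}$. By Young's convolution inequality, their covariance matrices differ by at most $C(m\sum_k|\psi_k|^2)^{1/2}$ in Frobenius norm. The Gaussian formula for relative entropy and Pinsker's inequality then give

$$d_{\mathrm{TV}}\lesssim\Big(m\sum_k|\psi_k|^2\Big)^{1/2}.\tag{20}$$

### F.2 The Exact Constants

Put $\tau=T/n\asymp n^{-\alpha}$ and $m=\lceil n^\alpha\log n\rceil$. For $1\le k\le m$, take

$$\omega_k=0\ \text{ in part 1},\qquad\omega_k=\tau\,\bar w_0(k\tau)\ \text{ in part 2}.$$

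In both cases $|\omega_k|\le\tau e^{-ck\tau}$. For fixed $H\in\mathcal H$, let $P_H$ be the model with $B=A+T^{-1/2}H$ and stationary noise

$$\xi_i=\sum_{k=1}^m\phi_k\xi_{i-k}+e_i,\qquad\phi_k=T^{-1/2}H\omega_k.$$

In part 1 the data are independent. In part 2,

$$\|\phi\|_*\lesssim T^{-1/2}n^{\alpha s}\to0,$$

which is where $s<s^*$ is used. The norm $\|\cdot\|_*$ is submultiplicative under convolution. Hence $\psi=\sum_{j\ge1}\phi^{*j}$ satisfies $\|\psi\|_*\to0$ and $\sum_k|\psi_k|^2\lesssim\tau/T=1/n$. Thus $P_H$ eventually lies in every neighborhood used to define $\mathcal R$.

Reveal $\xi_{1-m},\dots,\xi_0$ to the statistician, which can only lower the risk. By (20) and $m/n\to0$, their log-likelihood ratio is $o_P(1)$ under $P_0$.

Given the past, $g_i$ is Gaussian with covariance $S$ under each model. Put $x_j=0$ for $j\le0$. Under $P_0$, the difference between the conditional means for $P_H$ and $P_0$ is

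$$\mu_i=T^{-1/2}Hv_i-T^{-1}H\sum_k\omega_kHx_{i-k-1},\qquad v_i=x_{i-1}+\sum_k\omega_ke_{i-k}.$$

The conditional log-likelihood ratio is

$$\sum_{i\le n}\Big(e_i^\top S^{-1}\mu_i-\tfrac12\mu_i^\top S^{-1}\mu_i\Big).$$

The second term in $\mu_i$ has expected squared $|\cdot|_2$ norm $O(1/T)$, so it is negligible.

Under $P_0$ we have $x_i=U_i$, and $v$ is the image of $e$ under a filter. By (10) and $\eta_i\sim\tau\lambda(i/n)$, uniformly for $i/n$ bounded away from zero,

$$\tau^{-1}\mathbb Ev_iv_i^\top=\int_0^\infty\big(w(i/n,t)-\bar w_0(t)\big)S\big(w(i/n,t)-\bar w_0(t)\big)^\top dt+o(1).$$

In part 1, $\bar w_0$ is replaced by zero. The indices $i\le\varepsilon n$ contribute $O(\varepsilon^{1-\alpha}T)$ to $\sum_i\mathbb E|v_i|^2$. Hence $T^{-1}\sum_i\mathbb Ev_iv_i^\top\to V$, where $V=\Gamma$ in part 1 and $V=J_0$ in part 2.

Lemma 1(c) and (d) now give

$$\log\frac{dP_H}{dP_0}=\mathcal S_n(H)-\frac12|H|_{S,V}^2+o_P(1),\qquad\mathcal S_n(H)\Rightarrow N\big(0,|H|_{S,V}^2\big),$$

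where $\mathcal S_n$ is linear in $H$.

We apply the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that, under this expansion, if $\sqrt T(\vartheta_{P_H}-\vartheta_{P_0})\to\dot\vartheta(H)$ for a linear map $\dot\vartheta$, then every sequence of estimators satisfies

$$\sup_{\mathcal F\subset\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{H\in\mathcal F}\ \mathbb E_H\,\varphi\big(\sqrt T(\widetilde\vartheta-\vartheta_{P_H})\big)\ge\mathbb E\varphi\big(\dot\vartheta(Z_V)\big).$$

For the Hessian, $\dot\vartheta(H)=H$. For the covariance in part 1, $\dot\vartheta=\mathcal D$. This proves parts 1 and 2.

### F.3 The Minimax Rate

For $s>s^*$, the lower bound follows from part 1, because $\mathcal D(A)=-2\Sigma\ne0$ and hence $\mathcal D(Z_\Gamma)\neq0$ almost surely.

For $s\le s^*$, take $B=A$, $\ell=\lceil n^{1/(2s+1)}\rceil$ and $b=c\ell^{-s}$. Compare $\psi=0$ with

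$$\psi_k=(b/\ell)I_d\quad(1\le k\le\ell).$$

Then $\|\psi\|_*\le2^sc$ and $n\sum_k|\psi_k|^2\le c^2$. For small $c$, both problems lie in $\mathcal P_s$. By (20), the two laws of $(\xi_1,\dots,\xi_n)$ are within $1/2$ in total variation, and so are the two laws of the trajectory.

The limiting covariances are $\Sigma$ and $(1+b)^2\Sigma$. Every estimator therefore has error at least $b|\Sigma|\asymp n^{-s/(2s+1)}$ with probability at least $1/4$ under one of the two problems. ∎
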